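# How Much Label Awareness Does a Kernel Need? Sharp Exponents for Learning Two-Layer ReLU Networks on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, He and Su (2020) proposed to narrow the gap between kernels and neural networks by letting the kernel depend on the training labels, and graded such kernels by their level in the Hoeffding decomposition. We determine what each level can learn in the following model: inputs are uniform on $\mathbb S^d$ with $d\ge4$ fixed, labels are binary, and their conditional mean is a two-layer ReLU network. For every level $r\ge1$, the best worst-case squared error over all kernels of that level and all coefficient rules is, up to logarithmic factors,

$$n^{-\min\left\{\frac{3(r+1)}{d+3r},\ \frac{d+3}{2d+3}\right\}}$$

on networks of bounded norm. If the width is also limited to a fixed $m\ge3$, it is $n^{-3(r+1)/(d+3r)}$. Thus about $d/3$ levels are necessary and sufficient for the minimax exponent in the first case, and no fixed level suffices in the second. The lower bound comes from a shifted dimension count that accounts for label noise. The upper bound is attained by an explicit kernel and one truncated matrix inversion.

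## 1 Introduction

Kernel methods are the best understood models of neural networks (NNs). A suitably scaled wide network performs regression with its neural tangent kernel (NTK), which is fixed before any label is seen (Jacot et al., 2018). Networks that adapt their features can be much more accurate. For norm-bounded two-layer ReLU targets in dimension $d$, they attain squared error about $n^{-(d+3)/(2d+3)}$, while ridge regression with any fixed kernel is limited to $n^{-3/(d+3)}$ (Parhi and Nowak, 2023).

Chen, He and Su (2020) attributed part of the gap between kernels and NNs to the NTK's ignorance of the labels. They observed that a label-aware kernel has a Hoeffding decomposition, whose $r$-th level contains the interactions among $r$ labels. They constructed two kernels of level two, found improvements in experiments, and suggested that higher levels might imitate NNs better still. This leaves a basic question open: *how much accuracy does each level add, and does any finite level close the gap?*

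An answer has to handle two obstacles. First, a kernel of low degree in the labels gives a predictor of high degree, because fitting inverts a label-dependent matrix. Lower bounds for polynomial estimators therefore do not apply. Second, the usual lower bound for kernels counts dimensions. At level $r$ the predictor lies in a label-independent space of dimension $O(n^{r+1})$, which gives an error of at least $n^{-3(r+1)/d}$ for ReLU networks. This says nothing useful once $r\ge d/3$.

A small example shows what the count misses. For orthogonal unit vectors $w,v$, three ReLU neurons form the bump

$$b(x)=\sigma((w+hv)\cdot x)+\sigma((w-hv)\cdot x)-2\sigma(w\cdot x)=\big(h|v\cdot x|-|w\cdot x|\big)_+ . \tag{1}$$

Its rotations spread over about $h^{-d}$ dimensions, but its squared norm is only about $h^3$. We show that, for such targets, each level enlarges the number of usable dimensions by the signal-to-noise ratio $nh^3$, which is far below $n$. Solving $n(nh^3)^r=h^{-d}$ gives the error $h^3=n^{-3(r+1)/(d+3r)}$.

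In this paper we prove that this is the correct rate until it reaches the minimax rate of the class (Theorem 2.1). We work with uniform inputs on $\mathbb S^d$, fixed $d\ge4$, binary labels and squared error. There are three main consequences.

- On norm-bounded networks, a level $r\ge1$ attains the minimax exponent exactly when $r\ge d/3-1-3/d$.
- On norm-bounded networks of fixed width $m\ge3$, every level improves polynomially on the previous one. The rate $\mathrm{polylog}(n)/n$, which least squares over such networks achieves, requires level of order $\log n/\log\log n$, and that order suffices.
- For $d\ge9$, ordinary ridge regression with a positive semidefinite kernel of level two attains the exponent $6/(d+3)$ on norm-bounded networks. No label-agnostic kernel exceeds $3/d$, however it is fitted.

### 1.1 Related Work

**Kernels and NNs.** Norm-bounded two-layer networks were studied by Barron (1993) and Bach (2017). Their minimax rate in regression on the ball, and its attainment by networks, are due to Parhi and Nowak (2023); see also Yang and Zhou (2023). These results compare linear estimators with unrestricted ones. To our knowledge, the rates for the levels in between were unknown.

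**Limitations of kernels.** Dimension counting goes back at least to Barron (1993). It was applied to kernels by Kamath et al. (2020) and Allen-Zhu and Li (2020), and Hsu (2025) gives an exposition. Wang (2026) treats input-dependent spans, and label-based selection among them, by pooling their dimensions. Schramm and Wein (2022) restrict the degree of the estimator itself, whereas we restrict only the kernel. Multiplying by many monomials before counting dimensions is an idea we borrow from the shifted partial derivative method in arithmetic circuit complexity (Kayal, 2012).

**Label-aware kernels.** Kernel-target alignment (Cristianini et al., 2002) is an early use of labels in kernel design. The framework we study is that of Chen, He and Su (2020), one of whose kernels comes from the neural tangent hierarchy of Huang and Yau (2020). Simon (2022) shows that a kernel with unrestricted label dependence can be Bayes optimal. Weighting a direction by its estimated coefficient goes back to Hoerl and Kennard (1970). Spectral methods with fixed and learned kernels are analyzed by Dicker et al. (2017) and Huang et al. (2025). Our oracle inequality has the form introduced by Donoho and Johnstone (1994), and our features are spherical analogues of ridgelets (Candès, 2003).

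### 1.2 Preliminaries

Fix $d\ge4$. The sample $S=\{(x_i,y_i)\}_{i\le n}$ is i.i.d., with $x_i$ uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, $y_i\in\{\pm1\}$ and $\mathbb E[y_i\mid x_i]=f(x_i)$. Write $X=(x_1,\dots,x_n)$ and $y^A=\prod_{i\in A}y_i$. The symbol $\|\cdot\|$ denotes the $L^2$ norm for functions, the Euclidean norm for vectors and the operator norm for matrices.

Let $\sigma(t)=\max(t,0)$ and $\sigma_w(x)=\sigma(w\cdot x)$. A network is a finite sum $\sum_ta_t\sigma_{w_t}$ with $w_t\in\mathbb S^d$. We use two kinds of classes:

- For $0<p\le1$, $\mathcal F_p$ consists of the networks of any width with $\sum_t|a_t|^p\le1$. The closure of $\mathcal F_1$ is the Barron, or variation, ball.
- $\mathcal N_m$ consists of the networks with at most $m$ neurons and $\sum_t|a_t|\le1$.

All of these are contained in $\mathcal F_1$. Constants may depend on $d,p,m$, but not on $r$ or $n$, and $n$ is assumed large. The notation $\tilde O$ hides powers of $\log n$.

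**Definition 1.1.** A symmetric kernel has *level $r$* if

$$K(x,x';S)=\sum_{|A|\le r}K_A(x,x';X)\,y^A .$$

A *level-$r$ machine* is an estimator $\hat f=\sum_{i=1}^n\zeta_i(S)K(\cdot,x_i;S)$ built from such a kernel. The functions $K_A$ and $\zeta_i$ are arbitrary measurable functions and may also use an independent random seed. We put

$$R_r(n,\mathcal F)=\inf_{\text{level-}r\text{ machines}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2 .$$

Given $X$, the labels are independent and binary, so these are exactly the kernels whose Hoeffding decomposition stops by level $r$. The NTK has level zero. The kernel LANTK-NTH of Chen, He and Su has level two, as does their LANTK-HR with a linear pairwise regression. Since $\zeta$ is arbitrary, the definition covers interpolation, ridge regression with a tuned penalty, early stopping and kernel logistic regression. As in their work, $K$ need not be positive semidefinite; Remark 2.5 shows that requiring this does not change the rates.

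## 2 Learning Rates of Label-Aware Kernels

Define

$$\alpha_r=\frac{3(r+1)}{d+3r}=1-\frac{d-3}{d+3r},\qquad \beta_p=1-\frac{dp}{2d+3p}.$$

**Theorem 2.1 (The rate at every level).** *In the model of Section 1.2, fix $d\ge4$, $0<p\le1$ and $m\ge3$. Uniformly over integers $1\le r\le\log n$,*

$$n^{-\min(\alpha_r,\beta_p)}\lesssim R_r(n,\mathcal F_p)\le\tilde O\big(n^{-\min(\alpha_r,\beta_p)}\big),$$

$$n^{-\alpha_r}\lesssim R_r(n,\mathcal N_m)\le\tilde O\big(n^{-\alpha_r}\big).$$

*The lower bounds hold for all $r\ge0$, and the lower bound $n^{-\beta_p}$ on $\mathcal F_p$ holds for every estimator. The upper bounds are attained by one machine that does not depend on $p$ or $m$.*

We describe the two directions in turn. All proofs are in the appendices.

### 2.1 Lower Bounds via Shifted Dimension Counting

**Lemma 2.2 (Shifted dimension bound).** *Let $f$ be a random target, independent of the inputs and the seed, with $|f|\le1$ and $\|f\|\le\rho$. Let $g=\Pi f$ for a fixed orthogonal projection $\Pi$. Suppose that $\|g\|\ge\rho/2$ and that $\mathbb E\langle g,u\rangle^2\le\rho^2\|u\|^2/N$ for all $u\in L^2$. If $n\rho^2\ge1$ and*

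$$(2r+1)\,n\,(64n\rho^2)^r\le N/64, \tag{2}$$

*then every level-$r$ machine satisfies $\mathbb E\|\hat f-f\|^2\ge3\rho^2/16$.*

The proof multiplies the predictor and the target by every monomial $y^A$ of degree $s\approx\rho^{-2}$. This leaves the error unchanged, since $|y^A|=1$. The resulting predictors lie in a space of random variables of dimension about $n\binom n{s+r}$. The resulting targets fill about $N\binom ns$ dimensions, because a product of $s$ labels is still mostly noise. Comparing the two dimensions gives $n(n/s)^r\gtrsim N$. Ordinary dimension counting is the case $s=0$.

We apply the lemma to random rotations of the bump (1), for which $\rho^2\asymp h^3$ and $N\asymp h^{-d}$.

### 2.2 Optimal Kernels via Powers of Empirical Coefficients

The construction uses an explicit orthonormal system in which networks are sparse.

**Lemma 2.3.** *There is an orthonormal system $\{e_j\}$, divided into blocks $I_k$ for $k=1,2,4,\dots$, with the following properties. Write $\theta_j=\langle f,e_j\rangle$.*

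*(a) $|I_k|\lesssim k^d$, $\ \sup_x\sum_{j\in I_k}e_j(x)^2\lesssim k^d$, and $\sup_xe_j(x)^2\lesssim k$ for $j\in I_k$.*

*(b) Every $f\in\mathcal F_p$ equals $\sum_j\theta_je_j$ in $L^2$, and $\sum_{j\in I_k}|\theta_j|^p\lesssim k^{-3p/2}$.*

*(c) If $f\in\mathcal N_m$ and $t\ge1$, all but $O(t^d)$ coefficients in each block satisfy $|\theta_j|\lesssim\exp(-c\sqrt t)$.*

To simplify notation, let the sample have size $2n$. The first half builds the kernel, and the second half $(x_i',y_i')_{i\le n}$ fits it. Set $I=\bigcup_{k\le n^{1/3}}I_k$ and

$$\hat\theta_j=\frac1n\sum_{i=1}^ny_ie_j(x_i),\qquad L=\log^3n,\qquad\delta=\sqrt{L/n},$$

$$V_k=1+k^d/n,\qquad\tau_k=2\delta\,(L^4V_k)^{1/(2r)} .$$

With independent uniform signs $\varepsilon_j$, define the level-$r$ kernel

$$K(x,x')=\sum_{j\in I}\mu_je_j(x)e_j(x'),\qquad\mu_j=\varepsilon_j\big(\hat\theta_j/\tau_k\big)^r\quad(j\in I_k). \tag{3}$$

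Let $G=n^{-1}(K(x_i',x_l'))_{i,l}$. We predict with

$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,x_i')\,\big(q(G)y'\big)_i,\qquad q(t)=t^{-1}\mathbf 1\{|t|>1\}. \tag{4}$$

This is kernel regression with a truncated pseudo-inverse. The power $r$ amplifies directions that carry signal, and the random signs make the remaining directions cancel in $G$.

**Theorem 2.4 (Oracle inequality).** *For $1\le r\le2\log n$ and $f\in\mathcal F_1$, the machine (3)–(4) satisfies*

$$\mathbb E\|\hat f-f\|^2\lesssim\sum_{k\le n^{1/3}}\sum_{j\in I_k}\min(\theta_j^2,\tau_k^2)+\frac1n . \tag{5}$$

Up to logarithms, the machine therefore does as well as ideal thresholding with noise variance $n^{-1}(1+k^d/n)^{1/r}$ in block $k$.

**Remark 2.5.** Theorem 2.1 also holds if kernels must be positive semidefinite for every label vector. Let $\tilde e_j$ equal $e_j$ off the training inputs and zero on them. Add to (3) the label-agnostic kernel $M\sum_{j\in I}\tilde e_j(x)\tilde e_j(x')+M\mathbf 1\{x=x'\in X\}$. For large $M$ the sum is positive semidefinite, and its sections at the training inputs are unchanged almost everywhere. The same coefficients then give the same predictor in $L^2$.

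### 2.3 Ordinary Ridge Regression

At twice the level, the same rate is attained by a standard ridge fit with a kernel whose eigenvalues are nonnegative.

**Theorem 2.6.** *Fix $d\ge9$, $r\ge1$ and $0<p\le1$, and let $\kappa=\min(\alpha_r,\beta_p)$. In the construction above, use instead*

$$V_k=1+k^d/n+(k^dn^{\kappa-1})^{1/2},\qquad\mu_j=(\hat\theta_j/\tau_k)^{2r},\qquad q(t)=\frac1{1+t}.$$

*Then $K$ is positive semidefinite of level $2r$, the estimator (4) is kernel ridge regression on the second half of the sample, and $\sup_{f\in\mathcal F_p}\mathbb E\|\hat f-f\|^2=\tilde O(n^{-\kappa})$.*

For $r=p=1$, this is a kernel quadratic in the labels with exponent $6/(d+3)$. By Theorem 2.1, no level-zero machine exceeds $3/d$, and the best exponent at level two is $\min\{9/(d+6),\beta_1\}$.

## 3 Comparison with Neural Networks

### 3.1 Bounded Norm

Since $\alpha_r\to1$, Theorem 2.1 shows that $\beta_p$ is the unrestricted minimax exponent on $\mathcal F_p$. In particular $\beta_1=(d+3)/(2d+3)$, the exponent that Parhi and Nowak (2023) obtain for networks with weight decay in their setting. Solving $\alpha_r\ge\beta_p$ gives the following.

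**Corollary 3.1.** *A fixed level $r\ge1$ attains the minimax exponent on $\mathcal F_p$ if and only if*

$$r\ge\frac{2(d-3)}{3p}-\frac d3+1-\frac3d .$$

*For $p=1$ the condition is $r\ge d/3-1-3/d$.*

### 3.2 Bounded Width

The class $\mathcal N_m$ is a Lipschitz image, in the uniform norm, of a compact finite-dimensional set. Least squares over $\mathcal N_m$ therefore has risk $O(\log n/n)$, by the standard covering number bound (Györfi et al., 2002, Chapter 11). In contrast, $nR_r(n,\mathcal N_m)$ equals $n^{(d-3)/(d+3r)}$ up to logarithms.

**Corollary 3.2.** *For $m\ge3$, the optimal exponent on $\mathcal N_m$ increases strictly with $r$ and is always below one. Levels $r_n$ achieve $R_{r_n}(n,\mathcal N_m)=\tilde O(1/n)$ if and only if $r_n=\Omega(\log n/\log\log n)$.*

The table lists the optimal exponents for $d=30$.

| Level $r$ | 1 | 2 | 4 | 8 | 9 | 50 | unrestricted |
|---|---|---|---|---|---|---|---|
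| $\mathcal F_1$ | 0.182 | 0.250 | 0.357 | 0.500 | 0.524 | 0.524 | 0.524 |
| $\mathcal N_3$ | 0.182 | 0.250 | 0.357 | 0.500 | 0.526 | 0.850 | 1 |

## 4 Conclusion

For two-layer ReLU targets on the sphere, we determined the learning exponent at every positive level of the Hoeffding hierarchy. The hierarchy reaches the minimax exponent near level $d/3$ on the Barron ball, and at no fixed level on three-neuron networks. Several questions remain.

**Kernels derived from training.** Our kernels are designed for the target class, and our NN benchmarks are global minimizers. We do not know whether truncations of the neural tangent hierarchy attain the same exponents.

**Ridge regression.** For large $d$, the level that positive semidefinite ridge regression needs for the minimax exponent on $\mathcal F_1$ lies between about $d/3$ and $2d/3$. Its exact value is open.

**High dimension.** Lemma 2.2 is free of $d$, but our other constants are not, and the kernel (3) uses on the order of $n^{d/3}$ features. Sharp rates when $d$ grows with $n$ would need further ideas.

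## A Technical Details

### A.1 Proof of Lemma 2.2

Condition on $X$ and the seed, so that only $(f,y)$ is random. We may assume that the functions $K_A(\cdot,x_i)$ lie in $L^2$. Otherwise, apply a linear projection from their finite-dimensional span onto its square-integrable part; this fixes $\hat f$ whenever the loss is finite.

Put $s=\lfloor1/(64\rho^2)\rfloor\le n/64$, and consider the space of scalar random variables

$$U=\operatorname{span}\{\zeta_i\,y^B:\ i\le n,\ s-r\le|B|\le s+r\}.$$

For $t\ge0$ we have $\binom n{s-t}\le\binom ns$ and $\binom n{s+t}\le\binom ns\big(\frac n{s+1}\big)^t$. Since $n/(s+1)\le64n\rho^2$, condition (2) gives

$$\dim U\le\frac N{64}\binom ns . \tag{6}$$

Let $Q$ be the orthogonal projection onto $U$, acting coordinatewise on $L^2$-valued random variables. If $|A|=s$, every coordinate of $y^A\Pi\hat f$ belongs to $U$. Write $\xi_i=y_i-f(x_i)$. Because $|y^A|=1$,

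$$\begin{aligned}\mathbb E\|\hat f-f\|^2&\ge\mathbb E\|y^A\Pi\hat f-y^Ag\|^2\ge\mathbb E\|g\|^2-\mathbb E\|Q(y^Ag)\|^2\\&\ge\rho^2/4-2\,\mathbb E\|Q(\xi^Ag)\|^2-2\rho^2\,\mathbb E(y^A-\xi^A)^2 .\end{aligned} \tag{7}$$

We average (7) over all $A$ of size $s$.

**The projection term.** Given $f$, the variables $\xi^A$ are orthogonal and have second moments at most one. For $Z\in U$ with $\mathbb EZ^2=1$, put $Z_A=\mathbb E[Z\xi^A\mid f]$. Bessel's inequality gives $\sum_AZ_A^2\le\mathbb E[Z^2\mid f]$. By Cauchy–Schwarz and the assumption on $g$,

$$\sum_A\|\mathbb E[Z\xi^Ag]\|^2=\sum_A\|\mathbb E[Z_Ag]\|^2\le\frac{\rho^2}N\sum_A\mathbb EZ_A^2\le\frac{\rho^2}N .$$

Sum this over an orthonormal basis of $U$ and use (6). The average of $\mathbb E\|Q(\xi^Ag)\|^2$ over $A$ is then at most $\rho^2/64$.

**The replacement term.** Given $f$, both $\mathbb E[y^A\xi^A]$ and $\mathbb E(\xi^A)^2$ equal $\prod_{i\in A}(1-f(x_i)^2)$. Hence

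$$\mathbb E[(y^A-\xi^A)^2\mid f]=1-\prod_{i\in A}(1-f(x_i)^2)\le\sum_{i\in A}f(x_i)^2 .$$

After integration over $f$ and $X$, this is at most $s\rho^2\le1/64$.

Thus (7) gives $\mathbb E\|\hat f-f\|^2\ge\rho^2(\frac14-\frac1{32}-\frac1{32})=3\rho^2/16$. ∎

### A.2 Lower Bounds in Theorem 2.1

The following lemma is proved in Appendix B.2.

**Lemma A.1.** *For sufficiently small $h$, the bump (1) has $\|b\|^2\asymp h^3$. There is an orthogonal projection $\Pi$, commuting with rotations, such that $\|\Pi b\|\ge\|b\|/2$ and, when $(w,v)$ is a uniformly random orthonormal pair,*

$$\mathbb E\langle\Pi b,u\rangle^2\lesssim h^{d+3}\|u\|^2\quad\text{for all }u\in L^2 .$$

**The bound $n^{-\alpha_r}$.** Written with unit directions, $b$ has three outer weights of size at most $2$. So $f=\frac12\,3^{-1/p}\,b$ belongs to $\mathcal F_p\cap\mathcal N_3$. A random rotation of $f$ meets the assumptions on $f$ and $g$ in Lemma 2.2, with $\rho^2=\|f\|^2\asymp h^3$ and $N\asymp h^{-d}$.

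Take $h=c_0n^{-(r+1)/(d+3r)}$. Then

$$(2r+1)\,n\,(64n\rho^2)^r\,h^d\le(2r+1)\,C^rc_0^{d+3r},$$

so (2) holds for a small $c_0$ independent of $r$. If $n\rho^2\ge1$, the risk is at least $3\rho^2/16\asymp n^{-\alpha_r}$. If $n\rho^2<1$, the required bound is $O(1/n)$. It then follows from Le Cam's two-point bound for the targets $0$ and $\sigma_w/(2\sqrt n)$.

**The bound $n^{-\beta_p}$.** Take $h=n^{-p/(2d+3p)}$, $M=\lceil h^{-d}\rceil$ and $a=\frac12(3M)^{-1/p}$, so that $na^2h^3\asymp1$. Draw independent random rotations $b_1,\dots,b_M$ of $b$. Let $\Sigma$ and $\Sigma'$ be the Gram matrices of $(b_t)$ and $(\Pi b_t)$; then $\Sigma\succeq\Sigma'$. By Lemma A.1,

$$\operatorname{tr}\Sigma'\asymp Mh^3,\qquad\mathbb E\operatorname{tr}\Sigma'^2\lesssim Mh^6+M^2h^{d+6}\lesssim Mh^6 .$$

Fix a realization with $\operatorname{tr}\Sigma'^2\lesssim Mh^6$.

For $u\in[-1,1]^M$, the function $f_u=a\sum_tu_tb_t$ lies in $\mathcal F_p$ and satisfies $|f_u|\le1/2$. The Fisher information of the sample is therefore at most $\frac43na^2\Sigma$. Give $u$ the density $\prod_t\cos^2(\pi u_t/2)$, whose information matrix is $\pi^2\mathrm{Id}$. The van Trees inequality (Gill and Levit, 1995) gives, for any estimator $\hat u$,

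$$\mathbb E(\hat u-u)(\hat u-u)^\top\succeq\big(\pi^2\mathrm{Id}+\tfrac43na^2\Sigma\big)^{-1}.$$

Projecting $\hat f$ onto the span of the $b_t$ cannot increase its loss, so we may take $\hat f=f_{\hat u}$. Its Bayes risk is at least

$$a^2\operatorname{tr}\Big[\Sigma\big(\pi^2\mathrm{Id}+\tfrac43na^2\Sigma\big)^{-1}\Big]\ge\frac{a^2(\operatorname{tr}\Sigma')^2}{\pi^2\operatorname{tr}\Sigma'+\frac43na^2\operatorname{tr}\Sigma'^2}\gtrsim a^2Mh^3\asymp\frac Mn\asymp n^{-\beta_p}.$$

The first inequality replaces $\Sigma$ by $\Sigma'$ using monotonicity of eigenvalues, and then applies Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 2.4

We treat the ridge estimator of Theorem 2.6 at the same time, and prove (5) for it with an additional term $n^{-\kappa}$. For both filters, on the spectrum of $G$,

$$|q(t)|,\quad|tq(t)|,\quad|1-tq(t)|,\quad|t(1-tq(t))|\ \le\ 1 . \tag{8}$$

We use two inequalities for symmetric $\nu\times\nu$ matrices (Tropp, 2012).

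- *Matrix Chernoff.* Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $R$, with $\mathbb EY=\mathrm{Id}$. Then $\mathbb P(\|Y\|\ge t)\le\nu(e/t)^{t/R}$ for $t\ge e$. The spectrum of $Y$ leaves $[1/2,2]$ with probability at most $2\nu\exp(-1/(8R))$.
- *Rademacher series.* For fixed matrices $A_j$, $\ \mathbb P(\|\sum_j\varepsilon_jA_j\|\ge t)\le2\nu\exp\big(-t^2/(2\|\sum_jA_j^2\|)\big)$.

Let $\Phi$ be the $n\times|I|$ matrix with entries $e_j(x_i')/\sqrt n$ and columns $z_j$. A subscript on $\Phi$ selects a set of columns. Put $D=\operatorname{diag}(\mu_j)$, so that $G=\Phi D\Phi^\top$. The coefficient vector of $\hat f$ in the system $\{e_j\}$ is

$$By'/\sqrt n,\qquad B=D\Phi^\top q(G).$$

Define the deterministic sets

$$J=\{j\in I:|\theta_j|>\delta\},\qquad H=\bigcup_{k\le n^{1/3}}\{j\in I_k:|\theta_j|>2\tau_k\}\subseteq J .$$

Let $D_0$ be $D$ with its entries in $J$ set to zero, and let $G_0=\Phi D_0\Phi^\top$. Denote the double sum in (5) by $\mathcal O$.

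**Step 1: a good event.** We claim that, outside an event of probability $\exp(-cL)$,

$$\max_{j\in I}|\hat\theta_j-\theta_j|\le\delta,\qquad\max_{j\in I}\|z_j\|^2\le2,\qquad\|\Phi_{I_k}\|^2\le LV_k\ \text{ for all }k\le n^{1/3},\qquad\Phi_J^\top\Phi_J\succeq\tfrac12\mathrm{Id}, \tag{9}$$

$$\|D_0\Phi^\top\|\le1,\qquad\|G_0\|\le1/2 . \tag{10}$$

The first bound in (9) is Bernstein's inequality, since the summands have variance at most one and size $O(n^{1/6})$. The next two follow from matrix Chernoff and Lemma 2.3(a), with $R\lesssim n^{-2/3}$ and $R\lesssim k^d/n$ respectively. For the last one, Lemma 2.3(b) with $p=1$ gives $|J\cap I_k|\lesssim k^{-3/2}/\delta$. Hence

$$\sum_{j\in J}e_j(x)^2\lesssim\sum_kk^{-1/2}/\delta\lesssim\sqrt n,$$

and matrix Chernoff applies with $R\lesssim n^{-1/2}$. All union bounds cost only polynomial factors.

Assume (9). For $j\in I_k\setminus J$ we have $|\hat\theta_j|\le2\delta$, and so $\mu_j^2\le(L^4V_k)^{-1}$. Therefore

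$$\|D_0\Phi^\top\|^2=\Big\|\sum_{j\notin J}\mu_j^2z_jz_j^\top\Big\|\le\sum_k\frac{\|\Phi_{I_k}\|^2}{L^4V_k}\le L^{-2}.$$

For the kernel (3), $G_0$ is a Rademacher series given the data, with variance parameter at most $2L^{-2}$. This proves (10) for that kernel. For the ridge kernel we have $0\le\mu_j\le(L^4V_k)^{-1}$ outside $J$, and the same computation gives $\|G_0\|\le L^{-2}$ directly.

We always have $\|\hat f\|\le\|D\|\,\|\Phi\|\le\exp(C\log^2n)$, so the exceptional event contributes $o(1/n)$ to the risk. From now on assume (9) and (10). This event does not involve the labels $y'$.

**Step 2: stability.** For $u\in\mathbb R^n$, the vector $(D-D_0)\Phi^\top u$ is supported on $J$. Thus

$$\|D\Phi^\top u\|\le\sqrt2\,\|(G-G_0)u\|+\|u\|\le2\|Gu\|+2\|u\| . \tag{11}$$

Together with (8), this gives $\|B\|\le4$.

**Step 3: bias on the large coefficients.** For $j\in H\cap I_k$ we have $|\hat\theta_j|\ge|\theta_j|/2>\tau_k$, and hence $|\mu_j|\ge|\theta_j|/(2\tau_k)$. By (9) there is a vector $u$ such that $z_j^\top u=\theta_j/\mu_j$ for $j\in H$, $z_j^\top u=0$ for $j\in J\setminus H$, and

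$$\|u\|^2\le2\sum_{j\in H}\theta_j^2/\mu_j^2\le8\,\mathcal O .$$

Let $\theta_H$ be $\theta$ restricted to $H$. Then $\theta_H=(D-D_0)\Phi^\top u$, so

$$B\Phi\theta_H-\theta_H=D\Phi^\top\big(q(G)G-\mathrm{Id}\big)u-BG_0u+D_0\Phi^\top u .$$

By (8), (10) and (11), this vector has norm at most $7\|u\|$.

**Step 4: the remaining signal and the noise.** Let $f_H=\sum_{j\in H}\theta_je_j$, and write

$$y'/\sqrt n=\Phi\theta_H+\eta+\xi,\qquad\eta_i=\frac{(f-f_H)(x_i')}{\sqrt n},\qquad\xi_i=\frac{y_i'-f(x_i')}{\sqrt n}.$$

Lemma 2.3(b) gives $\sum_{j\in I_k}\theta_j^2\lesssim k^{-3}$. Hence $\mathbb E\|\eta\|^2=\|f-f_H\|^2\le4\mathcal O+C/n$.

Conditionally on everything except $y'$, we have $\mathbb E\|B\xi\|^2\le\|B\|_F^2/n$. We bound the Frobenius norm separately for the two filters.

- For the truncated inverse, $G$ is within $1/2$ of a matrix of rank at most $|J|$. So $\operatorname{rank}B\le|J|$ and $\|B\|_F^2\le16|J|$.
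- For ridge regression, the rows of $B$ in $J$ contribute at most $16|J|$. The other rows contribute at most $2\sum_{j\notin J}\mu_j^2\lesssim\sum_kk^d/(L^8V_k^2)\lesssim n^{1-\kappa}$.

Finally, $|J|/n\le|J|\delta^2\le\mathcal O$, and

$$\|\hat f-f\|\le7\|u\|+4\|\eta\|+\|B\xi\|+\|f-f_H\| .$$

Squaring and taking expectations proves both claims. ∎

### A.4 Upper Bounds in Theorems 2.1 and 2.6

Let $\mathcal O_k=\sum_{j\in I_k}\min(\theta_j^2,\tau_k^2)$. There are $O(\log n)$ blocks, and $\tau_k^2\le4L^5V_k^{1/r}/n$. Put $\kappa=\min(\alpha_r,\beta_p)$ for $\mathcal F_p$ and $\kappa=\alpha_r$ for $\mathcal N_m$. It suffices to show that $\mathcal O_k=\tilde O(n^{-\kappa})$ for each $k$.

Set $k_0=n^{(1-\kappa)/d}$ and $k_1=n^{\kappa/3}$, and regard $V_k$ as a function of real $k$. For $k\ge k_1$ we have $\mathcal O_k\lesssim k^{-3}\le n^{-\kappa}$. For smaller $k$ we use the bound

$$V_{k_1}\le3\,n^{r(1-\kappa)} . \tag{12}$$

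To check (12), note that $k_1^d/n\le n^{r(1-\kappa)}$ is equivalent to $\kappa\le\alpha_r$. The extra term in the ridge construction is at most $n^{r(1-\kappa)}$ when $d\kappa/3\le(2r+1)(1-\kappa)$. This holds for $d\ge9$ and $r\ge1$, because

$$\frac{d\kappa}{3(1-\kappa)}\le\frac{d(r+1)}{d-3}\le\frac32(r+1)\le2r+1 .$$

**The class $\mathcal F_p$.** For $k\le k_0$ we have $V_k\le3$, so $\mathcal O_k=\tilde O(k^d/n)=\tilde O(n^{-\kappa})$. For $k_0\le k\le k_1$, Lemma 2.3(b) gives

$$\mathcal O_k\le\tau_k^{2-p}\sum_{j\in I_k}|\theta_j|^p\lesssim L^5\,k^{-3p/2}\big(V_k^{1/r}/n\big)^{1-p/2}.$$

Since $V_k$ is a positive combination of powers of $k$, the logarithm of the right side is convex in $\log k$. Its maximum is therefore at an endpoint. At $k_0$ it is $\tilde O(k_0^{-3p/2}n^{-1+p/2})$, which is $\tilde O(n^{-\kappa})$ because $\kappa\le\beta_p$. At $k_1$ it is $\tilde O(n^{-\kappa})$ by (12).

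**The class $\mathcal N_m$.** For $k\le k_1$, (12) gives $\tau_k^2=\tilde O(n^{-\kappa})$. Lemma 2.3(c) with $t=L$ then yields

$$\mathcal O_k\lesssim L^d\tau_k^2+k^d\exp(-2c\sqrt L)=\tilde O(n^{-\kappa}).\qquad∎$$

## B Calculations with Spherical Harmonics

### B.1 Known Facts

Let $P_\ell$ be the projection onto spherical harmonics of degree $\ell$, and let $Z_\ell(x\cdot x')$ be its kernel. This space has dimension $Z_\ell(1)\asymp(1+\ell)^{d-1}$, and $Z_\ell(-t)=(-1)^\ell Z_\ell(t)$.

**ReLU coefficients** (Bach, 2017, Appendix D.2). We have $P_\ell\sigma_w(x)=\lambda_\ell Z_\ell(w\cdot x)$, where $\lambda_\ell=0$ for odd $\ell\ge3$. For even $\ell\ge2$,

$$|\lambda_\ell|=\Lambda(\ell),\qquad\Lambda(z)=c_d\,\frac{\Gamma((z-1)/2)}{\Gamma((z+d+2)/2)} .$$

By Stirling's formula, $|\Lambda(z)|\asymp|z|^{-(d+3)/2}$ on $\operatorname{Re}z\ge2$. Put $\Lambda_k(t)=k^{(d+3)/2}\Lambda(kt)$. For $k\ge8$, Cauchy's estimate shows that the $i$-th derivatives of $\Lambda_k$ and $1/\Lambda_k$ on $[1/2,2]$ are bounded by $C\,i!\,4^i$.

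**Localization.** For smooth $\eta$ supported in $[1/2,2]$, let $H_{\eta,k}=\sum_\ell\eta(\ell/k)Z_\ell$. For $0\le t\le\pi$,

$$|H_{\eta,k}(\cos t)|\le Ck^d(1+kt)^{-d-2}, \tag{13}$$

where $C$ depends only on $d$ and on bounds for finitely many derivatives of $\eta$ (Narcowich et al., 2006; Dai and Xu, 2013, Section 2.6).

Let $M_i=88^{i+1}i^i\max(1,\log i)^{2i}$ for $i\ge1$, and $M_0=1$. If $\|\eta^{(i)}\|_\infty\le M_i$ for all $i$, then

$$|H_{\eta,k}(\cos t)|\lesssim k^d\exp(-c\sqrt{kt}). \tag{14}$$

Moreover, there is a cutoff $\chi$ satisfying these derivative bounds with $\sum_{k=2,4,\dots}\chi(\ell/k)^2=1$ for $\ell\ge2$. These statements follow from Theorems 4.1 and 3.1 of Ivanov et al. (2010), with $\varepsilon=1$ and both Jacobi parameters equal to $d/2-1$.

Since $M_{i-j}\le(88i)^{-j}M_i$, Leibniz's rule gives

$$\|(\chi\Lambda_k)^{(i)}\|_\infty\le C\sum_{j\le i}(4i)^jM_{i-j}\le2CM_i .$$

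So (14) also holds for $\eta=\chi\Lambda_k$, uniformly in $k\ge8$.

**Cubature** (Narcowich et al., 2006; Dai and Xu, 2013, Section 6.3). For each $k$ there is a $(c/k)$-separated set of nodes $v$, with weights $0<\omega_v\lesssim k^{-d}$, that integrates polynomials of degree at most $4k$ exactly.

### B.2 Proof of Lemma A.1

The pair $(w\cdot x,v\cdot x)$ has a bounded density, which is bounded below near the origin. Integrating the square of (1) gives $\|b\|^2\asymp h^3$.

Let $F(t)=P_\ell\sigma_{w+tv}$. With $\vartheta=\arctan t$,

$$F(t)(x)=\sqrt{1+t^2}\;\lambda_\ell\,Z_\ell\big((w\cos\vartheta+v\sin\vartheta)\cdot x\big).$$

The last factor is an $L^2$-valued trigonometric polynomial in $\vartheta$, of degree at most $\ell$ and constant norm $\sqrt{Z_\ell(1)}$. Bernstein's inequality for trigonometric polynomials gives, for $|t|\le1$,

$$\|F''(t)\|\lesssim(1+\ell)^2|\lambda_\ell|\sqrt{Z_\ell(1)}\lesssim1 .$$

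Since $P_\ell b=F(h)+F(-h)-2F(0)$, we obtain $\|P_\ell b\|^2\lesssim h^4$ for every $\ell$.

Let $\Pi=\sum_{\ell>c_1/h}P_\ell$. Then $\|b-\Pi b\|^2\lesssim(c_1+h)h^3$, so $\|b-\Pi b\|^2\le\|b\|^2/2$ when $c_1$ and $h$ are small.

The second-moment operator of a random rotation of $\Pi b$ commutes with rotations. By Schur's lemma it acts as a scalar on each harmonic space. For $\ell>c_1/h$ this scalar is $\|P_\ell b\|^2/Z_\ell(1)\lesssim h^{d+3}$, and for the other degrees it is zero. ∎

### B.3 Proof of Lemma 2.3

**A tight frame.** For $k=2,4,\dots$, let $I_k$ consist of the pairs $j=(k,v)$ with $v$ a cubature node. Separation gives $|I_k|\lesssim k^d$. Define

$$\varphi_j(x)=\sqrt{\omega_v}\sum_{\ell\ge2\text{ even}}\operatorname{sign}(\lambda_\ell)\,\chi(\ell/k)\,Z_\ell(v\cdot x).$$

Let $\mathcal H$ be the space of even $L^2$ functions with mean zero. By exactness of the cubature, for $u\in\mathcal H$,

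$$\sum_{j\in I_k}\langle u,\varphi_j\rangle^2=\sum_\ell\chi(\ell/k)^2\|P_\ell u\|^2,\qquad\sum_{j\in I_k}\varphi_j(x)^2\le\sum_{\ell\le2k}Z_\ell(1)\lesssim k^d .$$

Thus $\{\varphi_j\}$ is a Parseval frame of $\mathcal H$, and its Gram matrix $T$ is an orthogonal projection on $\ell^2$.

The entries of $T$ vanish unless the two blocks are equal or adjacent. A sum over even degrees is the average of the full sum at $t$ and at $-t$. So (13) bounds the remaining entries by $C(1+k\operatorname{dist}(v,\pm v'))^{-d-2}$, and the absolute row sums of $T$ are bounded.

**Size and sparsity.** The next two estimates are trivial for $k<8$, so let $k\ge8$. With $\eta=\chi/\Lambda_k$,

$$\varphi_j(x)=\sqrt{\omega_v}\,k^{(d+3)/2}\int H_{\eta,k}(x\cdot z)\big(\sigma_v(z)-\sigma_v(x)\big)\,dz .$$

Here subtracting $\sigma_v(x)$ is allowed because $H_{\eta,k}$ has mean zero. Since $\sigma_v$ is Lipschitz, (13) bounds the integral by $C/k$. Hence $\|\varphi_j\|_\infty\lesssim\sqrt k$.

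Next, $\langle\sigma_w,\varphi_j\rangle=\sqrt{\omega_v}\sum_{\ell\text{ even}}\Lambda(\ell)\chi(\ell/k)Z_\ell(v\cdot w)$. Applying (14) to $\chi\Lambda_k$ gives

$$|\langle\sigma_w,\varphi_j\rangle|\lesssim k^{-3/2}\exp\Big(-c\sqrt{k\operatorname{dist}(v,\pm w)}\Big). \tag{15}$$

**Orthonormalization.** We use Naimark's dilation, placing the extra components among the odd functions. Write $x^{(1)},x^{(2)},\dots$ for the coordinates of $x$. Let $\Psi$ be the distribution function of $|x^{(1)}|$, let $\mathrm{rad}_j$ be distinct Rademacher functions on $[0,1]$, and put

$$\psi_j(x)=\operatorname{sign}\big(x^{(1)}x^{(2)}x^{(3)}\big)\,\mathrm{rad}_j\big(\Psi(|x^{(1)}|)\big).$$

These functions are orthonormal, odd and bounded by one. They are also orthogonal to each coordinate function, as one sees by flipping the sign of a different coordinate among the first three. Define

$$e_j=\varphi_j+\sum_i(\mathrm{Id}-T)_{ij}\psi_i .$$

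The Gram matrix of the $e_j$ is $T+(\mathrm{Id}-T)^2=\mathrm{Id}$. The bounded row sums give $\|e_j-\varphi_j\|_\infty\lesssim1$. Let the block $I_1$ consist of an orthonormal basis of the affine functions. The whole system is orthonormal and satisfies (a).

Every network $f$ is the sum of an affine function and an element of $\mathcal H$. It is therefore orthogonal to all $\psi_i$, so $\theta_j=\langle f,\varphi_j\rangle$ for $j\notin I_1$. The Parseval property gives $\sum_j\theta_j^2=\|f\|^2$, and hence $f=\sum_j\theta_je_j$.

For $t\ge1$, at most $O(t^d)$ nodes of $I_k$ lie within distance $t/k$ of $\pm w$. Together with (15), this proves (c) and shows that $\sum_{j\in I_k}|\langle\sigma_w,e_j\rangle|^p\lesssim k^{-3p/2}$. Subadditivity of $|\cdot|^p$ then gives (b). The block $I_1$ satisfies both bounds trivially. ∎
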